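# A Short Proof of the Dynamic Program for Teams with Mean-Field Sharing and Identical Control Laws

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the theorem of Arabneydi and Mahajan that a team with mean-field sharing is solved by a dynamic program whose state is the current mean-field. The setting is theirs: finitely many homogeneous subsystems with finite state and action spaces, a finite horizon, identical control laws, and a cost that need not be symmetric. The initial state and the disturbance vectors need only be mutually independent and exchangeable across subsystems. The proof relabels the subsystems, applies the resulting identity to the per-step cost plus the expected continuation value, and sums over time. It uses no Bayes recursion, no Markov property of the mean-field, and no theorem of Markov decision theory. With one filtering step added, the argument also gives their dynamic program for a mean-field observed in noise.

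## I. Introduction

### A. Motivation

In a team with mean-field sharing, each controller sees its own state and the history of the empirical distribution of all states. Arabneydi and Mahajan [1, Theorem 1] proved that, when the controllers use a common control law, this history can be replaced by its last entry, and an optimal strategy can be found by dynamic programming. The number of states of their dynamic program is polynomial in the number of subsystems. The result underlies later work on major-minor systems [2] and deep teams [3].

The proof in [1] first determines the conditional law of the joint state by an induction with Bayes' rule. It then reduces the cost, shows that the mean-field is a controlled Markov chain, and appeals to Markov decision theory. Here we replace this sequence by one elementary lemma and one displayed computation.

We state the model in Section I-C, review earlier proofs in Section I-D, and list our contributions in Section I-E. Section II contains the proof. Section III treats noisy observations, and Section IV shows by an example where the symmetry is needed.

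### B. Notation

Random variables are upper-case and their values lower-case. Bold letters are vectors indexed by the subsystems, and $Z_{1:t}=(Z_1,\dots,Z_t)$. We write $\mathbb 1(\cdot)$ for an indicator and $\Delta(A)$ for the distributions on a finite set $A$. For a permutation $\sigma$ of $\{1,\dots,n\}$, let $\sigma\mathbf x=(x^{\sigma(1)},\dots,x^{\sigma(n)})$. A random vector $\mathbf X$ is *exchangeable* if $\sigma\mathbf X$ has the law of $\mathbf X$ for every $\sigma$.

### C. Problem Formulation

There are $n$ subsystems and $T$ time steps. At time $t$, subsystem $i$ has a state $X^i_t$ in a finite set $\mathcal X$ and receives an action $U^i_t$ from a finite set $\mathcal U$. The *mean-field* is

$$
Z_t=m(\mathbf X_t),\qquad m(\mathbf x):=\frac1n\sum_{i=1}^n\delta_{x^i},
$$

where $\delta_x$ is the unit mass at $x$. Let $\mathcal M_n$ be the range of $m$, and let $H(z)=\{\mathbf x\in\mathcal X^n:m(\mathbf x)=z\}$. The set $H(m(\mathbf x))$ consists of the rearrangements of $\mathbf x$.

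*1) System dynamics:* For measurable functions $f_t$ common to all subsystems,

$$
X^i_{t+1}=f_t(X^i_t,U^i_t,W^i_t,Z_t).
$$

**Assumption 1.** The vectors $\mathbf X_1,\mathbf W_1,\dots,\mathbf W_T$ are mutually independent, and each is exchangeable.

This holds in [1], where all components of these vectors are independent and their laws do not depend on $i$.

*2) Information structure:* Controller $i$ knows $Z_{1:t}$ and $X^i_t$. As in [1], we impose the following restriction.

**Assumption 2.** All controllers use the same control law, so that $U^i_t=g_t(Z_{1:t},X^i_t)$.

*3) Cost structure:* The per-step costs $\ell_t:\mathcal X^n\times\mathcal U^n\to\mathbb R$ are arbitrary. A strategy $\mathbf g=(g_1,\dots,g_T)$ has cost

$$
J(\mathbf g)=\mathbb E\Big[\sum_{t=1}^T\ell_t(\mathbf X_t,\mathbf U_t)\Big].
$$

*4) Optimization problem:*

**Problem 1.** Under Assumptions 1 and 2, minimize $J(\mathbf g)$ over all strategies $\mathbf g$.

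### D. Salient Features and Earlier Proofs

The cost may treat the subsystems differently, although the dynamics and the control laws do not. This separates Problem 1 from much of the later literature.

For symmetric costs, Bäuerle [4, Theorem 3.3] reduces the centralized problem to a Markov decision process on empirical measures. Sanjari, Saldi and Yüksel [5] build on this reduction. Braun et al. [6] extend it to several clusters, using Blackwell's theorem on irrelevant information. These arguments start from a controller that sees the joint state. When the cost is asymmetric, such a controller can do strictly better than the team (Section IV), so they do not by themselves solve Problem 1.

Arabneydi and Aghdam [3] avoid the Bayes induction for symmetric costs by deriving the transition law of the mean-field directly. They then extend their results to asymmetric costs; we have not compared that extension with our proof line by line. Counts of agents are also used for planning in [7].

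A proof of the full theorem along these routes has three tasks:

- replace the cost by a function of the mean-field;
- show that the mean-field is a controlled Markov chain;
- apply the optimality theorem for such chains.

### E. Contributions

The theorems below are those of [1], stated under the slightly weaker Assumption 1. Our contribution is the proof.

1. We carry out only the first of the three tasks, but for a different function: the cost plus the expected continuation value. The other two tasks then reduce to summing an inequality over time.
2. We obtain the required symmetry by relabelling the inputs of the system, without computing a posterior distribution.
3. The same computation, together with a one-step filter, covers noisy observations of the mean-field.

The ingredients are not new. The role of permutation invariance is identified in [1], and our Lemma 1 is an integrated form of Lemma 2 there. Prescriptions come from the common information approach [8]. Relabelling the inputs is standard for interacting particle systems [9], and averaging over permutations is standard in the theory of exchangeability [10]. Summing Bellman inequalities is the classical verification argument [11]. We claim only the way they are combined, and none of the proofs relies on a result from these references.

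## II. Main Results

Following [8], we describe a control law by the *prescription* it issues:

$$
\Gamma_t=\psi_t(Z_{1:t}):=g_t(Z_{1:t},\cdot),\qquad U^i_t=\Gamma_t(X^i_t).
$$

Thus $\Gamma_t$ is a map from $\mathcal X$ to $\mathcal U$. The correspondence between $\mathbf g$ and $\boldsymbol\psi=(\psi_1,\dots,\psi_T)$ is a bijection that leaves all trajectories unchanged. Problem 1 is therefore the same as the coordinator's problem of [1]. We write $J(\boldsymbol\psi)$ for the cost and abbreviate $\ell_t(\mathbf x,\gamma(x^1),\dots,\gamma(x^n))$ to $\ell_t(\mathbf x,\gamma)$.

The dynamics take the form $\mathbf X_{t+1}=F_t(\mathbf X_t,\Gamma_t,\mathbf W_t)$, where the $i$th component of $F_t(\mathbf x,\gamma,\mathbf w)$ is $f_t(x^i,\gamma(x^i),w^i,m(\mathbf x))$. Since $m(\sigma\mathbf x)=m(\mathbf x)$,

$$
F_t(\sigma\mathbf x,\gamma,\sigma\mathbf w)=\sigma F_t(\mathbf x,\gamma,\mathbf w). \tag{1}
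$$

### A. Step 1: A Relabelling Identity

For a real function $\varphi$ of a joint state $\mathbf x$ and further arguments $a$, a hat denotes the average over joint states with a given mean-field:

$$
\hat\varphi(z,a):=\frac1{|H(z)|}\sum_{\mathbf x\in H(z)}\varphi(\mathbf x,a).
$$

**Lemma 1.** *In Problem 1, for every strategy, time $t$, and function $\varphi$,*

$$
\mathbb E[\varphi(\mathbf X_t,Z_{1:t})]=\mathbb E[\hat\varphi(Z_t,Z_{1:t})].
$$

*Proof:* Fix $\sigma$, and run the same strategy on the inputs $\sigma\mathbf X_1,\sigma\mathbf W_1,\dots,\sigma\mathbf W_T$. If this second run has visited $\sigma\mathbf X_1,\dots,\sigma\mathbf X_s$, then it has seen $Z_{1:s}$, so it issues $\Gamma_s$ and, by (1), moves to $\sigma\mathbf X_{s+1}$. Hence at time $t$ it has state $\sigma\mathbf X_t$ and history $Z_{1:t}$. By Assumption 1, the inputs of the two runs have the same law, so

$$
\mathbb E[\varphi(\mathbf X_t,Z_{1:t})]=\mathbb E[\varphi(\sigma\mathbf X_t,Z_{1:t})].
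$$

Now average over $\sigma$. The vector $\sigma\mathbf X_t$ runs through $H(Z_t)$ and takes each value equally often. ∎

### B. Step 2: The Dynamic Program

Define

$$
p_t(z'\mid\mathbf x,\gamma):=\mathbb P\big(m(F_t(\mathbf x,\gamma,\mathbf W_t))=z'\big),
$$

and let $\hat\ell_t(z,\gamma)$ and $\hat p_t(z'\mid z,\gamma)$ be the averages of $\ell_t$ and $p_t$ over $\mathbf x\in H(z)$. Neither depends on the strategy. The pair $(\mathbf X_t,Z_{1:t})$ is a function of $(\mathbf X_1,\mathbf W_{1:t-1})$ and is thus independent of $\mathbf W_t$. Therefore

$$
\mathbb P(Z_{t+1}=z'\mid\mathbf X_t,Z_{1:t})=p_t(z'\mid\mathbf X_t,\Gamma_t). \tag{2}
$$

**Theorem 1** ([1, Theorem 1]). *Let Assumptions 1 and 2 hold. Set $V_{T+1}=0$ and, for $t=T,\dots,1$ and $z\in\mathcal M_n$,*

$$
V_t(z):=\min_{\gamma:\mathcal X\to\mathcal U}\Big(\hat\ell_t(z,\gamma)+\sum_{z'\in\mathcal M_n}\hat p_t(z'\mid z,\gamma)V_{t+1}(z')\Big). \tag{3}
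$$

*Let $\psi^*_t(z)$ be any minimizer in (3). Then the Markov strategy $\Gamma_t=\psi_t^*(Z_t)$ is optimal among all strategies $\Gamma_t=\psi_t(Z_{1:t})$, and its cost is $\mathbb E[V_1(Z_1)]$.*

*Proof:* Put

$$
q_t(\mathbf x,\gamma):=\ell_t(\mathbf x,\gamma)+\sum_{z'}p_t(z'\mid\mathbf x,\gamma)V_{t+1}(z'),
$$

so that (3) reads $V_t(z)=\min_\gamma\hat q_t(z,\gamma)$. Under any strategy $\boldsymbol\psi$,

$$
\mathbb E[\ell_t(\mathbf X_t,\Gamma_t)+V_{t+1}(Z_{t+1})]
\overset{(a)}{=}\mathbb E[q_t(\mathbf X_t,\Gamma_t)]
\overset{(b)}{=}\mathbb E[\hat q_t(Z_t,\Gamma_t)]
\ge\mathbb E[V_t(Z_t)], \tag{4}
$$

where $(a)$ is (2), and $(b)$ is Lemma 1 for $\varphi(\mathbf x,z_{1:t})=q_t(\mathbf x,\psi_t(z_{1:t}))$. Summing (4) over $t$ gives $J(\boldsymbol\psi)\ge\mathbb E[V_1(Z_1)]$, a bound that does not depend on $\boldsymbol\psi$. Under $\boldsymbol\psi^*$, equality holds in (4) at every $t$, so the bound is attained. ∎

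In terms of control laws, we have the following.

**Corollary 1.** *The control laws $g_t^*(z,x):=\psi_t^*(z)(x)$ solve Problem 1.*

**Remark 1.** The recursion (3) is exactly the one in [1], which is written with conditional expectations. Indeed, $\Gamma_{1:t}$ is a function of $Z_{1:t}$. Inserting the indicator of a history into Lemma 1 therefore gives, for every $\varphi$,

$$
\mathbb E[\varphi(\mathbf X_t,\Gamma_t)\mid Z_{1:t},\Gamma_{1:t}]=\hat\varphi(Z_t,\Gamma_t).
$$

The choice $\varphi=\ell_t$ shows that $\hat\ell_t$ is the conditional per-step cost of [1]. The choice $\varphi=p_t(z'\mid\cdot,\cdot)$, together with (2), shows that the sum in (3) equals $\mathbb E[V_{t+1}(Z_{t+1})\mid Z_t=z,\Gamma_t=\gamma]$ whenever the conditioning event has positive probability. So Lemmas 3 and 4 of [1] also follow, although the proof of Theorem 1 does not need them.

## III. Generalization to a Mean-Field Observed in Noise

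Suppose that the controllers share only $Y_t=h_t(Z_t,N_t)$, which takes values in a finite set. The variables $N_1,\dots,N_T$ are independent of one another and of the vectors in Assumption 1. For convenience, let $Y_{T+1}$ be a constant.

**Problem 2.** Under Assumption 1, minimize $J$ over the identical control laws $U^i_t=g_t(Y_{1:t},X^i_t)$, or equivalently over the strategies $\Gamma_t=\psi_t(Y_{1:t})$.

Let $\Pi_t(z):=\mathbb P(Z_t=z\mid Y_{1:t})$. Conditioning also on $\Gamma_{1:t-1}$, as in [1], changes nothing, because these prescriptions are functions of the observations. With $o_t(y\mid z):=\mathbb P(h_t(z,N_t)=y)$, define

$$
\begin{aligned}
\tilde\ell_t(\pi,\gamma)&:=\sum_z\pi(z)\,\hat\ell_t(z,\gamma),\\
r_t(z',y\mid\pi,\gamma)&:=o_{t+1}(y\mid z')\sum_z\pi(z)\,\hat p_t(z'\mid z,\gamma),\\
r_t(y\mid\pi,\gamma)&:=\sum_{z'}r_t(z',y\mid\pi,\gamma),\\
\phi_t(\pi,\gamma,y)&:=r_t(\cdot,y\mid\pi,\gamma)\big/r_t(y\mid\pi,\gamma).
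\end{aligned}
$$

When the denominator vanishes, $\phi_t$ is any fixed element of $\Delta(\mathcal M_n)$.

**Lemma 2.** *In Problem 2, under every strategy, almost surely,*

$$
\begin{aligned}
\mathbb E[\ell_t(\mathbf X_t,\Gamma_t)\mid Y_{1:t}]&=\tilde\ell_t(\Pi_t,\Gamma_t),\\
\mathbb P(Z_{t+1}=z',Y_{t+1}=y\mid Y_{1:t})&=r_t(z',y\mid\Pi_t,\Gamma_t),\\
\Pi_{t+1}&=\phi_t(\Pi_t,\Gamma_t,Y_{t+1}).
\end{aligned}
$$

*Proof:* In the proof of Lemma 1, give both runs the same $N_{1:T}$. Equal mean-fields then produce equal observations and equal prescriptions, so the lemma holds with the history $Y_{1:t}$ in place of $Z_{1:t}$. Inserting the indicator of a history yields

$$
\mathbb E[\varphi(\mathbf X_t,\Gamma_t)\mid Y_{1:t}]=\sum_z\Pi_t(z)\,\hat\varphi(z,\Gamma_t). \tag{5}
$$

The first claim is (5) for $\varphi=\ell_t$. Since $\mathbf W_t$, $N_{t+1}$ and $(\mathbf X_t,Y_{1:t})$ are mutually independent,

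$$
\mathbb P(Z_{t+1}=z',Y_{t+1}=y\mid\mathbf X_t,Y_{1:t})=o_{t+1}(y\mid z')\,p_t(z'\mid\mathbf X_t,\Gamma_t).
$$

Applying (5) to the right-hand side proves the second claim. Conditioning the second claim on $Y_{t+1}$ proves the third. ∎

**Theorem 2** ([1, Theorem 2]). *In Problem 2, set $\tilde V_{T+1}=0$ and, for $t=T,\dots,1$ and $\pi\in\Delta(\mathcal M_n)$,*

$$
\tilde V_t(\pi):=\min_{\gamma:\mathcal X\to\mathcal U}\Big(\tilde\ell_t(\pi,\gamma)+\sum_y r_t(y\mid\pi,\gamma)\,\tilde V_{t+1}\big(\phi_t(\pi,\gamma,y)\big)\Big). \tag{6}
$$

*If $\psi^*_t(\pi)$ is any minimizer in (6), then the strategy $\Gamma_t=\psi^*_t(\Pi_t)$ is optimal.*

*Proof:* Write $\tilde q_t(\pi,\gamma)$ for the expression minimized in (6). By Lemma 2, under any strategy,

$$
\mathbb E[\ell_t(\mathbf X_t,\Gamma_t)+\tilde V_{t+1}(\Pi_{t+1})]=\mathbb E[\tilde q_t(\Pi_t,\Gamma_t)]\ge\mathbb E[\tilde V_t(\Pi_t)].
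$$

Summing over $t$ gives $J\ge\mathbb E[\tilde V_1(\Pi_1)]$, and $\Pi_1$ is a function of $Y_1$ that does not depend on the strategy. Starting from $\Pi_1$, alternately choose a prescription by $\psi^*_t$ and update the belief by $\phi_t$. This defines a strategy based on $Y_{1:t}$. By Lemma 2, its computed beliefs are almost surely the true ones, so it gives equality at every $t$. ∎

**Corollary 2.** *The control laws $g^*_t(\pi,x):=\psi^*_t(\pi)(x)$, evaluated at $\pi=\Pi_t$, solve Problem 2.*

## IV. An Example

This example shows that Step 1 cannot be replaced by revealing the joint state, nor by the Markov property of the mean-field.

Take $n=T=2$, $\mathcal X=\{0,1,2,3\}$, $\mathcal U=\{1,2\}$ and $X^i_2=X^i_1\bmod 2$. Let $\ell_1=0$ and

$$
\ell_2(\mathbf x,\mathbf u)=\mathbb 1(u^1\ne1)+\mathbb 1(u^2\ne2),
$$

so that each controller is asked to name its own index. For any $\gamma$, the costs at $(a,b)$ and $(b,a)$ add up to $2$. Hence $\hat\ell_2\equiv1$.

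First, let the initial states be independent and uniform on $\mathcal X$. By Lemma 1, every strategy costs $1$. A coordinator who saw $\mathbf X_2$ could choose a prescription of cost $0$ whenever $X^1_2\neq X^2_2$, and would pay $1/2$ on average. Revealing the joint state therefore changes the optimal value.

Second, let $X^1_1$ and $X^2_1$ be independent and uniform on $\{0,1\}$ and $\{2,3\}$, respectively. The mean-field is still Markov, since $Z_2$ is a function of $Z_1$. The vector $\mathbf X_2$ is again a pair of independent fair bits, so every Markov strategy costs $1$. But $Z_1$ now determines $\mathbf X_2$, and a strategy that remembers $Z_1$ pays $1/2$. Thus Theorem 1 can fail if the initial state is not exchangeable.

## V. Conclusion

Under Assumptions 1 and 2, the dynamic program for mean-field sharing follows from a relabelling identity and the inequality (4). The same proof gives the three extensions of Theorem 1 indicated in [1].

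### A. Randomized Strategies

Let prescriptions map $\mathcal X$ to $\Delta(\mathcal U)$, and let the controllers draw their actions using fresh independent uniform variables. In Lemma 1, permute these variables together with the disturbances. In the definitions of $\ell_t(\mathbf x,\gamma)$ and $p_t$, average over the drawn actions. Both functions are then polynomial in $\gamma$, so the minimum in (3) is attained on the compact set $\Delta(\mathcal U)^{\mathcal X}$, and (4) is unchanged.

### B. Infinite Horizon

Suppose that the dynamics, the cost and the disturbance law are time-invariant, and that the cost at time $t$ is weighted by $\beta^{t-1}$ with $0<\beta<1$. With $\beta V$ in place of $V_{t+1}$, the right-hand side of (3) is a contraction in the supremum norm. Let $V$ be its fixed point. Then (4) becomes

$$
\mathbb E[\ell(\mathbf X_t,\Gamma_t)+\beta V(Z_{t+1})]\ge\mathbb E[V(Z_t)].
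$$

Multiply by $\beta^{t-1}$ and sum. Since $V$ is bounded, $J\ge\mathbb E[V(Z_1)]$, with equality for the stationary minimizing strategy.

### C. Several Types of Subsystems

Let subsystem $i$ have a fixed type $\theta^i$, on which its dynamics and control law may depend, and set $m(\mathbf x)=\frac1n\sum_i\delta_{(x^i,\theta^i)}$. In Assumption 1, require invariance only under permutations that preserve types. These permutations satisfy (1), and their orbits are the sets $H(z)$. Averaging over them proves Lemma 1, and Theorem 1 follows as before.
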